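\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\newtheorem{MyThe}{Theorem}
\newtheorem{MyCor}{Corollary}
\newtheorem{MyLem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{$\bar G_{mst}$ with a Different Memory for Each Class: Convex Windows and the Step Sizes They Allow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stratified statistic $\bar G_{mst}$ lets every class average its past gradients in its own way. We determine which averaging windows can be mixed without shrinking the step size, for smooth convex class losses with a strongly convex sum. Every assignment of log-convex windows, including arbitrary class-wise momentum, converges on the whole gradient descent range $0<h<2/L$. A piecewise $C^2$ shape stretched over $m$ iterations can be mixed with momentum at a step size independent of $m$ if and only if it is convex and not piecewise linear. Every non-convex shape has critical step size of order $1/(mL)$, although some such shapes are harmless when all classes share them.
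\end{abstract}
\end{frontmatter}

\section{Introduction}
Large models are trained by gradient methods, and most of these methods build the search direction from past gradients. There are two familiar ways to do so. Momentum methods apply one sequence of weights to the gradients of the whole loss \cite{Polyak,Ghadimi,Orvieto}. Table-based variance reduction methods store one old gradient for each summand \cite{Schmidt,Zhu}.

Chen's memory-type stratified statistic $\bar G_{mst}$ \cite{Chen,Chen2} lies between the two. It keeps a running average $G_j^k=p_jG_j^{k-1}+q_j\,g(W^k,\xi_j)$ for each class $j$, and each class has its own coefficients. Chen's condition for unbiasedness involves the ratio of consecutive class means, which is not known during training. If one simply takes $p_j+q_j=1$, or averages over a finite window, the statistic is biased. Chen warns that its effect is then hard to guarantee.

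This bias differs from the bias of momentum. Each class lags by a different amount, so the direction is no longer an average of gradients of the objective. Analyses that treat unequal lags as delays of size $\tau$ use steps of order $1/(L\tau)$ and need order $\tau L/\mu$ iterations \cite{Zhu}. We therefore ask: \emph{which memories can different classes use side by side without paying for them in step size?} To our knowledge this question has not been studied.

The answer depends on the shape of the window.
\begin{itemize}
\item Convex windows can be mixed freely under one explicit step size condition (Theorem~\ref{the:conv}). For log-convex windows the condition is $h<2/L$, however long and however different the memories are (Corollary~\ref{cor:log}).
\item For a shape stretched over $m$ iterations, the critical value of $hL$ is of order $1$ if the shape is convex and curved somewhere, and of order $1/m$ if it is not convex. For convex polygons it tends to zero, at a rate that depends on the arithmetic of the corners (Theorem~\ref{the:shape}).
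\item The need for convexity comes from the mixing. Two windows can each be safe at a constant step size when shared, and yet cycle at $hL=O(1/m)$ when given to different classes (Corollary~\ref{cor:mix}).
\item For class-wise momentum with memory lengths at most $\tau$, the iteration count is of order $L/\mu+\tau$, up to a logarithm (Theorem~\ref{the:rate}).
\end{itemize}
The windows here are fixed in time. We do not analyse the time-varying, mean-dependent coefficients of \cite{Chen}.

\section{$\bar G_{mst}$ statistics with class-wise windows}
Let $J=\sum_{j=1}^Cw_jJ_j$, where $w_j$ is the proportion of class $j$ and $J_j$ is its mean loss. Put $f_j=w_jJ_j$. We assume that $f_j$ is convex and $L_j$-smooth with $L_j>0$, and that $J$ is $\mu$-strongly convex with minimizer $W^*$. Write $L=\sum_jL_j$. If every sample loss is $\ell$-smooth, one can take $L=\ell$.

A \emph{window} is a nonnegative sequence $c=(c_a)_{a\ge0}$ with sum $1$. Class $j$ has a window $c_j$, and the iteration is
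\begin{equation}\label{eq:iter}
\begin{gathered}
u_j^k=\nabla f_j(W^k),\qquad g_j^k=\sum_{a\ge0}c_{j,a}u_j^{k-a},\qquad v^k=\bar G_{mst}^k=\sum_{j=1}^Cg_j^k,\\
W^{k+1}=W^k-hv^k\qquad(k\ge0),
\end{gathered}
\end{equation}
with $h>0$. Chen's recursion with $p+q=1$ and $0<q\le1$ is the \emph{exponential window} $c_a=qp^a$. The case $q=1$ is memoryless. This section uses exact class means, and sampling error is added in Section~\ref{sec:alg}.

A \emph{run} is a sequence $(W^k)_{k\in\mathbb Z}$ that satisfies \eqref{eq:iter} and is constant for all sufficiently negative $k$. So the memory may be filled by finitely many arbitrary steps. A \emph{cold start} has $W^k=W^0$ for $k\le0$. We write $\Delta W^k=W^k-W^{k-1}$, and likewise for other sequences.

For a window $c$ and $a\ge1$, put
\[
b_a=c_{a-1}-c_a,\qquad \nu_a=b_a-b_{a+1},\qquad \hat c(z)=\sum_{i\ge0}c_iz^i .
\]
The window is \emph{convex} if all $\nu_a\ge0$. In that case $b_a\downarrow0$ and $c_0>0$. It is \emph{log-convex} if $c_a^2\le c_{a-1}c_{a+1}$ for all $a\ge1$, which implies convexity. Mixtures of exponential windows are log-convex, and so are summable power laws $c_a\propto(a+m)^{-\alpha}$.

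Let $\gamma(c)\in[1,\infty]$ be the least constant such that
\[
|\hat c(z)|^2\le\gamma(c)\re\hat c(z)\qquad(|z|=1),
\]
with $\gamma(c)=\infty$ if there is none. If $c$ is convex or finitely supported, then $c_i=\sum_a\nu_a(a-i)_+$. Fej\'er's identity then gives
\begin{equation}\label{eq:fejer}
2\re\hat c(z)=c_0+\sum_{a\ge1}\nu_a\,|1+z+\dots+z^{a-1}|^2\qquad(|z|=1).
\end{equation}
In particular, every convex window has $\gamma(c)\le2/c_0$.

\subsection{Window conditions to ensure convergence}
The gradient of a smooth convex function is cocoercive. The first lemma shows that a convex window preserves this property in the sum along any path. The resulting inequalities can be added over classes that have different windows.

\begin{MyLem}\label{lem:pass}
Let $c_j$ be convex, and let $(W^k)$ be any sequence that is constant for all sufficiently negative $k$. Then $P_j(T)=\sum_{k\le T}\ip{\Delta g_j^k}{\Delta W^k}$ satisfies
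\[
P_j(T)\ge\frac1{\gamma(c_j)L_j}\sum_{k\le T}|\Delta g_j^k|^2,\qquad
P_j(T)\ge\frac{c_{j,0}}{2L_j}\sum_{k\le T}|\Delta u_j^k|^2 .
\]
\end{MyLem}
\begin{proof}
We drop the index $j$, except in $L_j$. Smoothness and convexity give
\begin{equation}\label{eq:breg}
B(k,i):=f(W^k)-f(W^i)-\ip{u^i}{W^k-W^i}\ge\frac{|u^k-u^i|^2}{2L_j}.
\end{equation}
We have $\Delta g^k=\sum_{a\ge1}b_a(u^k-u^{k-a})$ and
\[
\ip{u^k-u^{k-a}}{\Delta W^k}=B(k,k-a)-B(k-1,k-a)+B(k-1,k).
\]
Multiply by $b_a$ and sum over $a$. This gives
\begin{equation}\label{eq:ident}
\ip{\Delta g^k}{\Delta W^k}=S^k-S^{k-1}+R^k,
\end{equation}
where
\[
S^k=\sum_{a\ge1}b_{a+1}B(k,k-a),\qquad R^k=c_0B(k-1,k)+\sum_{a\ge1}\nu_aB(k,k-a).
\]
Both are nonnegative, and both vanish for very negative $k$.

Redefine $W^k=W^T$ for $k>T$. This changes nothing in the statement. Summing \eqref{eq:ident} up to $T'$ and letting $T'\to\infty$ gives $P(T)\ge\sum_{k\in\mathbb Z}R^k$. The sequence $y^k=\Delta u^k$ now has finite support. Moreover $u^k-u^{k-a}=y^k+\dots+y^{k-a+1}$ and $\Delta g=c*y$. By \eqref{eq:breg}, Parseval's identity and \eqref{eq:fejer},
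\[
\sum_{k\in\mathbb Z}R^k\ge\frac1{L_j}\int_{-\pi}^{\pi}\re\hat c(e^{i\theta})\,|\hat y(e^{i\theta})|^2\frac{d\theta}{2\pi}.
\]
The two claims follow from $\re\hat c\ge|\hat c|^2/\gamma(c)$ and $\re\hat c\ge c_0/2$.
\end{proof}

\begin{MyLem}\label{lem:limit}
Let the windows be arbitrary and let $hL<2$. If a run has $\Delta u_j^k\to0$ for every $j$, then $W^k\to W^*$.
\end{MyLem}
\begin{proof}
Write $W^{k+1}=W^k-h\nabla J(W^k)+he^k$, where $e^k=\sum_{j,a}c_{j,a}(u_j^k-u_j^{k-a})$. The gradient step is a contraction with some factor $\rho<1$. Let $d_k=|W^k-W^*|$. Choose $A$ so that every window has mass at most $(1-\rho)/(4hL)$ on the ages $a>A$. The terms of $e^k$ with $a\le A$ tend to zero. Hence
\[
d_{k+1}\le\rho\,d_k+\tfrac{1-\rho}2\max_{i\le k}d_i+O(1),
\]
so the run is bounded. Dominated convergence now gives $e^k\to0$, and therefore $d_k\to0$.
\end{proof}

\begin{MyThe}\label{the:conv}
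If all windows are convex and $h\sum_j\gamma(c_j)L_j<2$, then every run converges to $W^*$.
\end{MyThe}
\begin{proof}
For $k\ge1$ we have $\Delta W^k=-hv^{k-1}$, so
\[
\ip{\Delta v^k}{\Delta W^k}=\tfrac h2\bigl(|v^{k-1}|^2-|v^k|^2+|\Delta v^k|^2\bigr).
\]
Let $P=\sum_jP_j(T)$, and let $\|\cdot\|$ be the $\ell^2$ norm over $k\le T$. For any windows, summation gives
\begin{equation}\label{eq:energy}
P\le K_0+\tfrac h2\|\Delta v\|^2-\tfrac h2|v^T|^2,
\end{equation}
where $K_0$ does not depend on $T$. Put $\Gamma=\sum_j\gamma(c_j)L_j$. By Cauchy--Schwarz and Lemma~\ref{lem:pass},
\[
\|\Delta v\|^2\le\Gamma\sum_j\frac{\|\Delta g_j\|^2}{\gamma(c_j)L_j}\le\Gamma P.
\]
Thus $(1-h\Gamma/2)P\le K_0$ for all $T$. By Lemma~\ref{lem:pass} each $\Delta u_j$ is square summable. Since $L\le\Gamma$, Lemma~\ref{lem:limit} applies.
\end{proof}

\begin{MyCor}\label{cor:log}
If all windows are log-convex, then every run with $h<2/L$ converges. This includes all choices of $q_1,\dots,q_C\in(0,1]$ with $p_j=1-q_j$. No constant larger than $2$ works for all log-convex windows.
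\end{MyCor}
\begin{proof}
A log-convex window is either memoryless, with $\gamma=1$, or strictly positive. In the second case Kaluza's theorem \cite{Kaluza} states that $1/\hat c(z)=t_0-\sum_{a\ge1}t_az^a$ as formal series, with all $t_a\ge0$. Summing the nonnegative coefficients of $\hat c\sum_{a\ge1}t_az^a=t_0\hat c-1$ gives $\sum_{a\ge1}t_a=t_0-1$. Hence $\re(1/\hat c)\ge1$ on the unit circle, which means $\gamma(c)=1$. For the last claim, memoryless windows give gradient descent, which cycles on $LW^2/2$ at $h=2/L$.
\end{proof}

\subsection{Discussion on periodic runs}
A \emph{shape} is a right-continuous function $\kappa:[0,\infty)\to[0,\infty)$ that has integral $1$, vanishes on $[1,\infty)$, and consists of finitely many pieces, each $C^2$ up to its endpoints. Its window of length $m$ is
\[
c^m_a=\int_{a/m}^{(a+1)/m}\kappa(s)\,ds .
\]
The \emph{critical step} $H_m$ is the supremum of all $H$ such that every run with $hL<H$ converges whenever each class uses either $c^m$ or an exponential window of its own choice. The dimension, the number of classes and the losses are arbitrary. Constants in $O$, $\lesssim$ and $\asymp$ may depend on $\kappa$ but not on $m$.

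Upper bounds on $H_m$ come from periodic runs. We use the interpolation theorem of \cite{Taylor} with all function values equal to zero. It states that if finitely many pairs $(x_i,u_i)$ satisfy
\begin{equation}\label{eq:interp}
\ip{u_i}{x_i-x_k}\ge|u_i-u_k|^2/(2\Lambda)\qquad\text{for all }i,k,
\end{equation}
then some convex $\Lambda$-smooth $f$ has $\nabla f(x_i)=u_i$ for all $i$. We regard $\mathbb C^M$ as a real Euclidean space.

\begin{MyLem}\label{lem:nonconvex}
Let $\kappa$ be a shape that is not convex. For every large $m$ there is a two-class problem, with window $c^m$ for one class and an exponential window for the other, that has a nonconstant periodic run with $hL=O(1/m)$.
\end{MyLem}
\begin{proof}
\emph{Step 1: gradients along a closed curve.} Let $\omega_n=\pi n$ for $1\le n\le M$. For $\lambda\in\mathbb C^M$ put $x(t)=(e^{i\omega_nt})_n$ and $u_\lambda(t)=(\lambda_ne^{i\omega_nt})_n$. Then
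\[
\ip{u_\lambda(t)}{x(t)-x(t+s)}=\sum_n\re\bigl[\lambda_n(1-e^{-i\omega_ns})\bigr]=:\beta_\lambda(s),
\]
\[
|u_\lambda(t+s)-u_\lambda(t)|^2\le2(1-\cos\pi s)\sum_nn^2|\lambda_n|^2 .
\]
Let $\mathcal V=\{\lambda:\sum_n\omega_n\im\lambda_n=0\}$. For $\lambda\in\mathcal V$ the function $\beta_\lambda$ has a double zero at $0$. So $\beta_\lambda(s)/(1-\cos\pi s)$ is a trigonometric polynomial that depends linearly on $\lambda$. Let $\mathcal P\subset\mathcal V$ be the set where this polynomial is strictly positive. It is a relatively open cone, and it contains every vector with positive real entries.

For $\lambda\in\mathcal P$, the two displays give \eqref{eq:interp} on any finite subset of the curve, with $\Lambda$ locally bounded in $\lambda$. Apply this to $\lambda-\varepsilon(1,\dots,1)$ for small $\varepsilon>0$ and add $\varepsilon|W|^2/2$. We obtain a strongly convex function with gradient $u_\lambda$ at the chosen points. Its smoothness constant is locally bounded in $\lambda$ and independent of the points.

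\emph{Step 2: using non-convexity.} Since $\kappa$ is not convex, there is a nonnegative $\varphi\in C_c^\infty(0,2)$ with $\int\kappa\varphi''<0$. The function $\varphi(s)/(1-\cos\pi s)$ extends to a smooth, nonnegative, $2$-periodic function. Approximate it in $C^2$ by a strictly positive trigonometric polynomial, and multiply back by $1-\cos\pi s$. Every real trigonometric polynomial that vanishes at $0$ is some $\beta_\lambda$. So we get $M$ and $\lambda\in\mathcal P$ with
\[
-I:=\int\kappa\beta_\lambda''=\sum_n\omega_n^2\re(\hat\kappa_n\lambda_n)<0,\qquad\text{where }\hat\kappa_n=\int\kappa(s)e^{-i\omega_ns}ds .
\]

\emph{Step 3: solving the iteration.} Take $h=1/m$ and $W^k=x(k/m)$, which has period $2m$. Let $\rho,\alpha>0$ be parameters. Class 1 has window $c^m$ and gradient $u_{\rho\alpha\lambda}$. Class 2 has the exponential window with $q=\rho/m$ and gradient $u_{y/\rho}$. With $z_n=e^{-i\omega_n/m}$, iteration \eqref{eq:iter} holds exactly when
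\begin{equation}\label{eq:ym}
y_n=-m(1-pz_n)\bigl[m(z_n^{-1}-1)+\rho\alpha\,\hat c^m(z_n)\lambda_n\bigr].
\end{equation}
This is affine in $\alpha$. As $m\to\infty$, its coefficients converge to those of
\[
y_n^\infty=-(\rho+i\omega_n)(i\omega_n+\rho\alpha\hat\kappa_n\lambda_n).
\]
Expanding gives
\[
\sum_n\omega_n\im y_n^\infty=-\rho\Bigl[\sum_n\omega_n^2-\alpha\Bigl(I-\rho\sum_n\omega_n\im(\hat\kappa_n\lambda_n)\Bigr)\Bigr].
\]
For small $\rho$ this has a simple zero $\alpha_\rho>0$, and $\alpha_\rho\to\sum_n\omega_n^2/I$ as $\rho\to0$. At this zero, $y^\infty$ lies in $\mathcal V$ and tends to $(\omega_n^2)_n\in\mathcal P$. Fix $\rho$ so small that $y^\infty\in\mathcal P$.

For large $m$ there is then $\alpha^{(m)}\to\alpha_\rho$ for which the vector \eqref{eq:ym} lies in $\mathcal V$. These vectors tend to $y^\infty$, so they lie in $\mathcal P$. Step 1 gives strongly convex $f_1$ and $f_2$ with $L=O(1)$.

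It remains to give a history that is constant in the far past. Keep $W^k=x(k/m)$ for $k>-m$. For $k\le-m$, let $W^k$ be the point where $\nabla f_2$ equals the periodic value of $g_2^{-m}$. This point exists by strong convexity. Both memories are then unchanged for $k\ge0$.
\end{proof}

A convex piecewise linear shape has the form $\kappa(s)=\sum_{l=1}^r\alpha_l(s_l-s)_+$, with $\alpha_l>0$ and corners $0<s_1<\dots<s_r\le1$. We call it a \emph{polygon} and put
\[
\eta(\omega)=\max_l|1-e^{i\omega s_l}| .
\]
For large $m$, corner $l$ contributes to the second differences $\nu_a$ of $c^m$ a nonnegative sequence with sum $\alpha_l/m^2$, supported on $|a-ms_l|\le2$. Also $c_0\ge1/m$, since $c^m$ is nonincreasing.

\begin{MyLem}\label{lem:polygon}
For each polygon there is $\delta>0$ with the following property. If $\omega\ge1$, $\omega^2/m\le\delta$ and $\eta(\omega)^2\le\delta\omega^2/m$, then $H_m\le3\omega^2/m$.
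\end{MyLem}
\begin{proof}
Put $\varepsilon=\omega^2/m$, $M=\lceil2\pi m/\omega\rceil$, $\theta=2\pi/M$ and $z=e^{-i\theta}$. Then $\theta\le\omega/m\le\varepsilon$ and $0\le\omega-m\theta\le\varepsilon$. For small $\delta$ it follows that $m$ is large and $m\theta\ge\omega/2$. Whenever $\nu_a\ne0$,
\[
|1-z^a|\le\eta(\omega)+3\varepsilon\le4\sqrt{\delta\varepsilon}.
\]
Let $A=\sum_l\alpha_l$ and $Z=c_0^{-1}\sum_a\nu_a(1-z^a)$. Since $\re(1-z^a)=|1-z^a|^2/2$,
\[
|Z|\le4A\sqrt{\delta\varepsilon}/m,\qquad0\le\re Z\le8A\delta\varepsilon/m .
\]
Use one class, with $W^k=e^{ik\theta}\in\mathbb C$ and gradients $\lambda W^k$. After two summations by parts, \eqref{eq:iter} becomes
\[
\frac1{h\lambda}=\frac{\hat c^m(z)}{1-\bar z}=\frac{c_0}{|1-z|^2}(1+\zeta),\qquad\zeta=\frac Z{1-\bar z}=\frac Z2\Bigl(1+i\cot\frac\theta2\Bigr).
\]
We have $|\zeta|\le2|Z|/\theta$ and $|\im\zeta|\le|Z|/2+\re Z/\theta$. So, for small $\delta$,
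\[
|\zeta|+\frac2\theta|\im\zeta|\le\frac{3|Z|}\theta+\frac{2\re Z}{\theta^2}\le24A\delta+64A\delta\le\frac12 .
\]
Thus $\lambda$ is well defined. With $L=3\theta^2/(hc_0)$ we get
\begin{equation}\label{eq:poly}
\re\frac1\lambda-\frac2\theta\Bigl|\im\frac1\lambda\Bigr|>\frac1L .
\end{equation}
For two distinct vertices at angle $s$, condition \eqref{eq:interp} with $\Lambda=L$ reads
\[
\re\lambda\,(1-\cos s)-\im\lambda\,\sin s\ge|\lambda|^2(1-\cos s)/L .
\]
This follows from \eqref{eq:poly}, because $|\cot(s/2)|\le2/\theta$. Since \eqref{eq:poly} is strict, it still holds for $\lambda-\mu$ and $L-\mu$ with small $\mu>0$. Interpolating these data and adding $\mu|W|^2/2$ gives a strongly convex $L$-smooth loss with this cycle. The window is finite, so the history can be made constant in the far past. Finally $hL\le3m\theta^2\le3\varepsilon$.
\end{proof}

\subsection{Effect of the window shape on the step size}
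Call the corners of a polygon \emph{badly approximable} if $r=1$, or if $r\ge2$ and
\[
\max_l\operatorname{dist}(ns_l/s_r,\mathbb Z)\gtrsim n^{-1/(r-1)}\qquad(n=1,2,\dots).
\]
Two corners in the golden ratio are an example.

\begin{MyThe}\label{the:shape}
Every shape satisfies $1/(2m)\le H_m\le2$. Moreover:
\begin{enumerate}[(1)]
\item If $\kappa$ is convex and not a polygon, then $H_m\asymp1$.
\item If $\kappa$ is a polygon, then $H_m\to0$. If its $r$ corners are badly approximable, then $H_m\asymp m^{-1/r}$.
\item If $\kappa$ is not convex, then $H_m\asymp1/m$.
\end{enumerate}
In particular, $\inf_mH_m>0$ if and only if $\kappa$ is convex and not piecewise linear.
\end{MyThe}
\begin{proof}
Gradient descent gives $H_m\le2$. For the lower bound, let $\mathcal A$ be the set of classes that use $c^m$. In the notation of \eqref{eq:energy}, put
\[
e^k=\sum_{j\in\mathcal A}(u_j^k-g_j^k),\qquad
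P'=\sum_{j\notin\mathcal A}P_j(T)+\sum_{j\in\mathcal A}\sum_{k\le T}\ip{\Delta u_j^k}{\Delta W^k}.
\]
For $j\in\mathcal A$, cocoercivity bounds the inner sum below by $\|\Delta u_j\|^2/L_j$, and $\|\Delta g_j\|\le\|\Delta u_j\|$. The other windows have $\gamma=1$. Hence Cauchy--Schwarz gives $\|\Delta v\|^2\le LP'$ and $\|Y\|^2\le LP'$, where $Y=\sum_{j\in\mathcal A}\Delta u_j$. The sequence $e$ is the convolution of $Y$ with fewer than $m$ numbers in $[0,1]$. So $\|e\|^2\le m^2LP'$ and $|e^T|^2\le mLP'$.

Summation by parts gives, with a constant $K_1$ independent of $T$,
\[
P'-P=\sum_{k\le T}\ip{\Delta e^k}{\Delta W^k}=K_1-h\ip{e^T}{v^T}+h\sum_{k=1}^T\ip{e^k}{\Delta v^k}.
\]
Adding \eqref{eq:energy}, we obtain
\[
P'\le K_0+K_1+\tfrac h2\|\Delta v\|^2+\tfrac h2|e^T|^2+h\|e\|\,\|\Delta v\|\le K_0+K_1+2mhL\,P'.
\]
If $hL<1/(2m)$, then $P'$ is bounded. So every $\Delta u_j$ is square summable, and Lemma~\ref{lem:limit} applies. This proves $H_m\ge1/(2m)$. Together with Lemma~\ref{lem:nonconvex} it proves (3).

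For convex shapes, Theorem~\ref{the:conv} gives $H_m\ge2/\gamma(c^m)$. It suffices to treat large $m$. Write $z=e^{i\theta}$ with $0<\theta\le\pi$, and $\omega=m\theta$. Every shape has bounded variation, so summation by parts gives
\begin{equation}\label{eq:abs}
|\hat c^m(z)|^2\lesssim\min(1,\omega^{-2}).
\end{equation}

In case (1), $\kappa''$ is bounded below by a positive constant on some interval. So $\nu_a\gtrsim m^{-3}$ on a block of $n\asymp m$ consecutive indices. Summing over this block,
\[
\sum_a|1-z^a|^2\ge2n-2\Bigl|\frac{\sin(n\theta/2)}{\sin(\theta/2)}\Bigr|\gtrsim n\min(1,n^2\theta^2).
\]
Therefore
\begin{equation}\label{eq:re}
\sum_{a\ge1}\nu_a|1+z+\dots+z^{a-1}|^2\gtrsim\min(1,\omega^{-2}).
\end{equation}
By \eqref{eq:fejer} and \eqref{eq:abs}, $\gamma(c^m)=O(1)$. This proves (1).

In case (2), take $\delta$ from Lemma~\ref{lem:polygon} and fix $0<\varepsilon\le\delta/2$. By almost periodicity, the set $\{\omega:\eta(\omega)^2\le\delta\varepsilon/2\}$ has bounded gaps. So it contains points $\omega$ within a bounded distance of $\sqrt{\varepsilon m}$. Lemma~\ref{lem:polygon} gives $\limsup H_m\le3\varepsilon$, and hence $H_m\to0$. If $r=1$, the choice $\omega=2\pi/s_1$ gives $H_m\lesssim1/m$.

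Now let $r\ge2$ and let the corners be badly approximable. For $Q\ge1$, Dirichlet's theorem gives $1\le n\le Q$ with $\max_l\operatorname{dist}(ns_l/s_r,\mathbb Z)\le Q^{-1/(r-1)}$. The hypothesis forces $n\gtrsim Q$. So $\omega=2\pi n/s_r$ satisfies $\omega\asymp Q$ and $\eta(\omega)\lesssim Q^{-1/(r-1)}$. Take $Q$ to be a large constant times $m^{(r-1)/(2r)}$. Lemma~\ref{lem:polygon} then gives $H_m\lesssim m^{-1/r}$.

For the matching lower bound, let $\omega=m\theta$ again. Keep in \eqref{eq:fejer} only the corner that attains $\eta(\omega)$. For large $m$ this gives
\[
2\re\hat c^m(z)\ge\frac1m+\min_l\alpha_l\,\frac{(\eta(\omega)-2\theta)_+^2}{\omega^2}\gtrsim\frac1m+\frac{\eta(\omega)^2}{\omega^2}.
\]
If $\omega\le1$, then $\eta(\omega)\gtrsim\omega$. If $\omega\ge1$, let $n$ be the integer nearest to $\omega s_r/(2\pi)$. Either $n=0$ and $\eta(\omega)\gtrsim1$, or $1\le n\le\omega$ and $\operatorname{dist}(ns_l/s_r,\mathbb Z)\le\eta(\omega)/2$ for all $l$. In both cases $\eta(\omega)\gtrsim\omega^{-1/(r-1)}$. By \eqref{eq:abs},
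\[
\frac1{\gamma(c^m)}\gtrsim\inf_{\omega\ge1}\Bigl(\frac{\omega^2}m+\omega^{-2/(r-1)}\Bigr)\asymp m^{-1/r}.\qedhere
\]
\end{proof}

For example, the shape $3(1-s)_+^2$ costs only a constant factor in step size, while the triangular and rectangular shapes cost a factor of order $m$. The next result shows that case (3) cannot be detected by testing windows one at a time.

\begin{MyCor}\label{cor:mix}
There are a shape $\kappa$ and a constant $H>0$ with the following properties for all large $m$. Every run with $hL<H$ converges if all classes use $c^m$, and also if all classes use exponential windows. But two classes, one of each kind, can cycle with $hL=O(1/m)$.
\end{MyCor}
\begin{proof}
Fix $\psi_0\in C_c^\infty(\mathbb R)$ with $\int\psi_0=0$ and $\min\psi_0''<-6$. Put
\[
\kappa(s)=3(1-s)_+^2+\psi(s),\qquad\psi(s)=t^2\psi_0\bigl((s-\tfrac12)/t\bigr).
\]
For small $t>0$ this is a shape and it is not convex, so Lemma~\ref{lem:nonconvex} gives the cycle. Corollary~\ref{cor:log} covers the exponential windows.

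The term $\psi$ changes the sequence $(\nu_a)$ only for $a\le m$, and by at most $\|\psi''\|_{L^1}/m^2=O(t/m^2)$ in $\ell^1$. So it changes the left side of \eqref{eq:re} by $O(t)\min(1,\omega^{-2})$. For small fixed $t$, \eqref{eq:re} therefore still holds, and $\gamma=\gamma(c^m)=O(1)$.

If all classes use $c^m$, then $v=c^m*\nabla J(W)$. Parseval's identity, applied to the gradients at times $0,\dots,T$, gives
\[
\sum_{k=0}^T\ip{\nabla J(W^k)}{v^k}\ge\frac1\gamma\sum_{k=0}^T|v^k|^2-K_2 .
\]
The constant $K_2$ accounts for the first $m$ steps and does not depend on $T$. Now sum the inequality $J(W^{k+1})\le J(W^k)-h\ip{\nabla J(W^k)}{v^k}+h^2L|v^k|^2/2$. If $hL<2/\gamma$, this shows that $v$ is square summable, and Lemma~\ref{lem:limit} applies.
\end{proof}

\section{MSSG algorithm based on log-convex windows}\label{sec:alg}
Algorithm~\ref{alg:mssg} is the recursion of \cite[Eqs.~(2)--(3)]{Chen} with constant coefficients.

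\begin{algorithm}
\caption{MSSG with a fixed memory for each class}\label{alg:mssg}
\begin{algorithmic}[1]
\STATE Parameters: step size $h$, start $W^0$, rates $q_1,\dots,q_C\in(0,1]$
\FOR{$k=0,1,\dots$}
\STATE draw a sample $\xi_j$ from each class $j$
\STATE $G_j\leftarrow g(W^0,\xi_j)$ if $k=0$, and otherwise $G_j\leftarrow(1-q_j)G_j+q_j\,g(W^k,\xi_j)$
\STATE $W^{k+1}=W^k-h\sum_jw_jG_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Its update is $W^{k+1}=W^k-h(v^k+n^k)$. Here $v^k$ is defined as in \eqref{eq:iter}, and $n^k$ is the averaged sampling error. If the draws are independent and the gradient variance within class $j$ is at most $V_j$, then $\mathbb E|n^k|^2\le\sum_jw_j^2V_j$.

Say that a convex window has \emph{length at most $\tau$} if $b_a\le\tau\nu_a$ for all $a$. This forces $\tau\ge1$. Any mixture of exponential windows with rates $q\ge1/\tau$ has length at most $\tau$.

\begin{MyThe}\label{the:rate}
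Let all windows be log-convex of length at most $\tau$, and let $hL\le1/4$. Run $W^{k+1}=W^k-h(v^k+n^k)$ from a cold start, with any errors such that $\mathbb E|n^k|^2\le V$. Then, with $K=2/(h\mu)+12\tau$,
\[
\mathbb E|W^k-W^*|^2\le2\tau^2\Bigl(1+\frac1K\Bigr)^{-k}|W^0-W^*|^2+2hK\Bigl(\frac1\mu+4h\tau^2\Bigr)V .
\]
For $h=1/(4L)$ we have $K=8L/\mu+12\tau$.
\end{MyThe}
\begin{proof}
Let $S^k$ and $R^k$ now be the sums over all classes of the quantities in \eqref{eq:ident}. Summing the length condition gives $c_{a-1}\le\tau b_a\le\tau^2\nu_a$. Log-convexity is equivalent to $b_a^2\le c_{a-1}\nu_a$. So, by Cauchy--Schwarz,
\[
|\Delta g_j^k|^2\le\sum_a\nu_{j,a}|u_j^k-u_j^{k-a}|^2 .
\]
With \eqref{eq:breg} this gives $h|\Delta v^k|^2\le2hLR^k\le R^k/2$.

Define the affine function
\[
\ell^k(W)=\sum_{j}\sum_{a\ge0}c_{j,a}\bigl[f_j(W^{k-a})+\ip{u_j^{k-a}}{W-W^{k-a}}\bigr]-J(W^*).
\]
It has gradient $v^k$, and $\ell^k(W^*)\le0$. Put
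\begin{gather*}
F^k=J(W^k)-J(W^*),\qquad D^k=|W^k-W^*|^2/(2h),\\
Q^k=\ell^k(W^k),\qquad\mathcal E^k=\tfrac h2|v^k|^2+S^k .
\end{gather*}
With sums over $j$ and $a\ge1$, we have $Q^k=F^k-\sum c_{j,a}B_j(k,k-a)$ and $\ell^{k-1}(W^k)=F^k-\sum c_{j,a-1}B_j(k,k-a)$. Hence
\begin{gather*}
F^k-\tau S^k\le Q^k\le F^k,\qquad S^k\le\tau R^k,\\
Q^k-\ell^{k-1}(W^k)\le\tau R^k,\qquad\ell^{k-1}(W^k)\ge F^k-\tau^2R^k .
\end{gather*}
Fix $k\ge1$ and write $v=v^{k-1}$ and $n=n^{k-1}$, so that $\Delta W^k=-h(v+n)$. These bounds, \eqref{eq:ident}, Young's inequality and $F^k\ge\frac\mu2|W^k-W^*|^2$ give
\begin{align*}
\Delta\mathcal E^k&=-R^k+\tfrac h2|\Delta v^k|^2-h\ip n{\Delta v^k}\le-\tfrac12R^k+\tfrac h2|n|^2,\\
\Delta Q^k&\le\tau R^k+\ip v{\Delta W^k}\le\tau R^k-\tfrac h2|v|^2+\tfrac h2|n|^2,\\
\Delta D^k&\le-\ip{v+n}{W^k-W^*}\le-\tfrac12F^k+\tau^2R^k+|n|^2/\mu .
\end{align*}
Let $\Phi^k=D^k+\tau Q^k+6\tau^2\mathcal E^k$. Then $\Phi^k\ge D^k$ and
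\[
\Delta\Phi^k\le-\Bigl[\tfrac12F^k+\tau^2R^k+\tfrac{\tau h}2|v|^2\Bigr]+\Bigl(\frac1\mu+4h\tau^2\Bigr)|n|^2 .
\]
Also $\mathcal E^k\le h|v|^2+(\tau+\frac12)R^k$, so
\[
\Phi^k\le\Bigl(\frac1{h\mu}+\tau\Bigr)F^k+9\tau^3R^k+6\tau^2h|v|^2 .
\]
This is at most $K$ times the square bracket above. Therefore
\[
(1+1/K)\Phi^k\le\Phi^{k-1}+(1/\mu+4h\tau^2)|n|^2 .
\]
A cold start has $S^0=0$, $Q^0=F^0$ and $v^0=\nabla J(W^0)$. So
\[
2h\Phi^0\le(1+\tau hL+6\tau^2h^2L^2)|W^0-W^*|^2\le2\tau^2|W^0-W^*|^2 .
\]
Taking expectations and iterating completes the proof.
\end{proof}

\section{Results on artificial problems}
Three problems that can be solved exactly show the limits of these results. In each of them $0<q<1$ and $p=1-q$.

\subsection{A class with a non-convex loss}
Give $f_1=W^2$ the exponential window and let $f_2=-W^2/2$ be memoryless. The sum is strongly convex, and the iteration is
\begin{equation}\label{eq:ex}
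g^k=pg^{k-1}+2qW^k,\qquad W^{k+1}=(1+h)W^k-hg^k .
\end{equation}
The map $(W^k,g^{k-1})\mapsto(W^{k+1},g^k)$ has determinant $p(1+h)$. So it is unstable once $h>q/p$. Corollary~\ref{cor:log} therefore needs convexity of each class, whereas a shared window sees only the sum.

\subsection{Coefficients that depend on the coordinate}
The formulas for $p_j,q_j$ in \cite{Chen} are scalar, which suggests applying them coordinate by coordinate. Take the convex losses $f_1=(x+2y)^2/2$ and $f_2=(2x+y)^2/2$, whose sum is strongly convex. Let class 1 use the exponential window only in $y$, and class 2 only in $x$. The other two entries are memoryless. The line $y=-x$ is invariant, and on it the iteration is \eqref{eq:ex}. So memory that varies with both the class and the coordinate can force $h\le q/p$.

\subsection{Sampling noise}
Let $f_1=\ell W^2/2$ be observed exactly, with $h\ell<2$. Let $f_2=0$ be observed with independent centred errors $\zeta^k$ of variance $\sigma^2$. Let $Y$ be the stationary solution of
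\[
Y^{k+1}=(1+p-h\ell q)Y^k-pY^{k-1}-h\zeta^k .
\]
The Yule--Walker equations give the lag-one correlation $1-h\ell q/(1+p)$ and
\[
\operatorname{Var}(qY^k)=\frac{h\sigma^2(1+p)}{\ell\,(2+2p-h\ell q)},
\]
which tends to $h\sigma^2/(2\ell)$ as $q\to0$. If both classes use the exponential window, the stationary iterate is $qY^k$. If only class 1 uses it, the stationary iterate is $Y^k-pY^{k-1}$. Its variance is larger by the factor
\[
1+\frac{2p\,h\ell}{1-p^2}.
\]
So unequal memories can amplify noise in proportion to $\tau=1/q$, and the last term of Theorem~\ref{the:rate} must grow with $\tau$. We have not determined the best power of $\tau$ in that term.

\section{Related work}
Momentum \cite{Polyak} is the case in which all $q_j$ are equal. For that case the range $h<2/L$ on convex losses is known \cite{Ghadimi}. Polynomial forgetting \cite{Orvieto} and mixtures of moving averages \cite{Xu} use other windows, but they apply one window to the whole gradient. Corollary~\ref{cor:log} keeps the range $h<2/L$ when every class has a different window.

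The Discover algorithm \cite{Tondji} keeps a buffer for each cluster, as $\bar G_{mst}$ does. It uses the buffers as control variates, and its guarantee requires steps of order at most $\mu/L^2$. The sequel \cite{Chen2} to Chen's paper retains the coefficients that depend on the current class means.

SAG refreshes one randomly chosen table entry per step. It is known to converge with steps $1/(16L)$ \cite{Schmidt} and with all steps below $1/(2L)$ \cite{Morin}. Its additive dependence on $L/\mu$ and the table size is the model for Theorem~\ref{the:rate}. For general bounded staleness $\tau$, the recent analysis \cite{Zhu} uses the step $1/(16L\tau)$. Schmidt et al.\ observe that cyclic refreshing needs much smaller steps than random refreshing. The age of an entry is uniform in the first case and geometric in the second. This agrees with Theorem~\ref{the:shape}, but it is only an analogy.

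Convex kernels are classical in the theory of Volterra equations. Levin and Nohel \cite{Levin} treated a scalar equation with one convex kernel and found the exceptional role of the triangular kernel. Energies that store the past, such as $S^k$, are standard in viscoelasticity \cite{Dafermos}. For a single kernel, a positivity condition on its Fourier transform can replace convexity \cite{Nohel}. The shared-window part of Corollary~\ref{cor:mix} is this Popov-type argument. Lemma~\ref{lem:nonconvex} shows that no such replacement is possible once another class has its own memory.

In the language of control, Lemma~\ref{lem:pass} is a Zames--Falb inequality \cite{Zames,Lessard}. The observation used here is that $|1-z|^2\hat c(z)$ is a Zames--Falb multiplier exactly when $c$ is convex, so one energy identity serves all classes. The planar cycles in Lemma~\ref{lem:polygon} are the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut \cite{Goujaud} used for the heavy-ball method. Destabilizing nonlinearities in higher dimension also appear in \cite{Kharitenko}. We have not found in this literature the mixing of windows in Theorem~\ref{the:conv} or the classification in Theorem~\ref{the:shape}.

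\end{document}
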